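\documentclass[twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\const}[1]{{\mathcal{#1}}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\CN}{\mathcal{N}_{\mathbb{C}}}

\begin{document}

\title{On the Ordering of\\Nondispersive Optical Fibers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Of two additive white Gaussian noise channels, the noisier is a degraded
version of the other. The corresponding question is considered for the
per-sample model of the nondispersive optical fiber. For links made of
finitely many lumped or smoothly distributed sections, it is shown that
one link is less noisy than another if and only if it is an initial piece
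of the other, in normalized coordinates and up to a final noiseless
rotation. The same criterion holds for degradation, and under any peak
power constraint. In particular, uniform nonlinear fibers that differ only
in their noise levels are incomparable. A uniform nonlinear fiber also has
positive secrecy capacity against an eavesdropper who observes its input
in Gaussian noise of any power $\sigma_E^2>0$. For a fixed length
$\const{L}$, Kerr parameter $\gamma>0$, noise intensity $\sigma^2$ and
average input power, this secrecy capacity is shown to be
$\exp\{-(\frac{128}{27}+o(1))\sigma^4\const{L}/(\gamma\sigma_E^6)\}$ as
$\sigma_E\to0$. The ordering is obtained by reducing the comparison of
channels to a local inverse spectral problem for a vibrating string.
\end{abstract}

\begin{IEEEkeywords}
Information theory, optical fiber, degraded channel, less noisy channel,
wiretap channel, inverse spectral theory.
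\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{uch} of multi-user information theory for scalar Gaussian
channels rests on the fact that these channels are totally ordered. A
receiver with little noise can imitate a receiver with more noise, so the
Gaussian broadcast channel is degraded, and nothing can be kept secret
from an eavesdropper with the better signal-to-noise ratio (SNR). This
paper determines what remains of that order in the presence of the Kerr
nonlinearity, for the per-sample model of a fiber without dispersion.

The conditional probability density function (PDF) of this model was found
in \cite{mecozzi,turitsyn,yk}. In \cite[Sec.~VII]{yk}, Yousefi and
Kschischang point out that its capacity depends on two parameters rather
than on the SNR alone. It is then natural to ask when one fiber is better
than another for every purpose. Their description of the fiber as a Markov
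chain of short segments gives one sufficient condition: a fiber is better
than any continuation of itself. One would also expect a fiber to be
better than the same fiber with noisier amplifiers, and a very quiet
Gaussian channel to be better than a very noisy fiber. Both expectations
turn out to be false.

Later work on the model has concentrated on capacity. The capacity is at
most that of the Gaussian channel with the same total noise \cite{kyk}.
Its behavior at intermediate powers is studied in
\cite{terekhov,keykhosravi}, and the optimal input under a peak constraint
consists of finitely many rings \cite{fahs}. Kramer \cite{kramer}
discusses the limitations of the model, and gives a waveform example in
which nonlinearity helps by broadening the spectrum. That mechanism is
absent from a per-sample channel. We are not aware of any earlier study of
the degradation order \cite{blackwell} or the less noisy order \cite{km}
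for these channels.

In Sec.~\ref{sec:model}, we extend the PDF of \cite{yk} to links whose
parameters vary with distance. The $m$th angular harmonic is governed by
the equation of a string whose length is the accumulated noise and whose
mass is the accumulated nonlinearity, at the spectral parameter $-jm$.

In Sec.~\ref{sec:order}, we show that, among piecewise smooth links, the
sufficient condition above is also necessary. If a link $A$ is not an
initial piece of a link $B$, then there are bits about which the output of
$B$ carries arbitrarily many times more information than the output of
$A$. The proof turns an inequality between mutual informations into a
statement about the Weyl disks of the two strings. It then adapts
Bennewitz's proof \cite{bennewitz} of the local Borg--Marchenko theorem of
Simon \cite{simon} (see \cite{lw} for canonical systems). Those theorems
use spectral data along a ray, whereas a phase known modulo $2\pi$
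supplies data only at the integers.

In Sec.~\ref{sec:tap}, we measure the failure of the order for a uniform
fiber and a Gaussian tap at its input. As the tap noise vanishes, we find
the exact exponent of the secrecy capacity, and that of the smallest error
with which the tap can imitate the fiber. Both quantities are extremely
small for a very quiet tap. The effect is not always small, however: at
high SNR and with a large nonlinear phase, secret rates bounded away from
zero are achievable against a tap whose noise advantage is any fixed
amount below 6~dB.

\section{Notation}

Random variables are upper case and their values lower case. Logarithms
are natural. The channel input and output are $x=r_0e^{j\phi_0}$ and
$y=re^{j\phi}$, and $\E_x$ is expectation given $X=x$. Square roots are
principal, $I_m$ is the modified Bessel function, and $C$ is a constant
that may change from line to line. For integers $m\ge0$ we put
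\[
f_{m,a}(x)=x^me^{-a|x|^2},\qquad x\in\Complex .
\]
If $U$ is uniform on $\{-1,1\}$, the power series of the binary entropy
function gives
\begin{equation}\label{eq:bit}
\tfrac12\E\big[\E[U|Y]^2\big]\le I(U;Y)\le\E\big[\E[U|Y]^2\big].
\end{equation}

Let $A$ and $B$ be channels with input $X$ and outputs $Y_A,Y_B$. We call
$B$ a \emph{degraded version} of $A$ if it equals $A$ followed by some
channel. We call $A$ \emph{less noisy} than $B$ if
\[
\Delta(U,X)=I(U;Y_B)-I(U;Y_A)\le0
\]
for all Markov chains $U\to X\to(Y_A,Y_B)$ with finite mutual
informations. The secrecy capacity $\const{C}_s(\const{P})$, for receiver
$B$, eavesdropper $A$ and average power $\const{P}$, enters only through
the standard bounds
\begin{equation}\label{eq:ck}
\sup_{\E|X|^2<\const{P}}\Delta(U,X)\le\const{C}_s(\const{P})
\le\sup\Delta(U,X),
\end{equation}
where the second supremum has no power constraint \cite{ck,bl}. We do not
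need the exact formula under a cost constraint, which involves a second
auxiliary variable \cite{sreekumar}.

\section{Channel Model}\label{sec:model}

\subsection{Links and Their Profiles}

The per-sample channel of \cite{yk} is
\begin{equation}\label{eq:fiber}
\frac{\partial Q}{\partial z}=j\gamma|Q|^2Q+V(z),\qquad0\le z\le\const{L},
\end{equation}
where $V$ is circular white Gaussian noise of intensity $\sigma^2$. We
call this a \emph{uniform fiber}. More generally, let $\gamma$ and
$\sigma^2$ depend on $z$, and let $G(z)$ be the net power gain up to $z$.
Divide the field by $\sqrt G$, and measure position by the accumulated
noise, $dt=\sigma^2dz/G$. All that remains of the parameters is the
measure $M(dt)=\gamma G\,dz$.

Accordingly, a \emph{link} consists of a total noise $S>0$ and a real
measure $M$ on $[0,S]$, called its \emph{profile}. We assume throughout
that $M$ is the sum of finitely many atoms and a density $\rho$, and that
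$[0,S]$ splits into finitely many \emph{sections} of two kinds. On a
\emph{linear} section $\rho=0$. On a \emph{distributed} section $\rho$ is
continuously differentiable and nonzero, up to and including the
endpoints. Either sign is allowed. Between atoms the field obeys
\begin{equation}\label{eq:sde}
dQ=j\rho(t)|Q|^2Q\,dt+dW_t,
\end{equation}
where $W$ is a complex Wiener process with $\E|W_t|^2=t$. An atom of mass
$\mu$ acts as $Q\mapsto Qe^{j\mu|Q|^2}$. The input $X$ is applied before
any atom at $0$, and the output $Y$ is taken after any atom at $S$. Since
the drift is orthogonal to $Q$, the amplitude has the law of $|x+W_t|$,
and there is no explosion.

A uniform fiber has $S=\sigma^2\const{L}$ and $\rho=\gamma/\sigma^2$. A
lumped amplifier is a linear section, and a noiseless span is an atom. The
additive white Gaussian noise (AWGN) channel is the link with $M=0$.

We say that $A$ is a \emph{prefix} of $B$ if
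\[
S_A\le S_B\quad\text{and}\quad M_A=M_B\text{ on }[0,S_A).
\]
An atom of $A$ at $S_A$ is ignored because the receiver can undo it.

\subsection{The Conditional PDF and the String Equation}

Consider continuous solutions $u$ of the string equation
\begin{equation}\label{eq:string}
du'=\lambda u\,dM .
\end{equation}
Thus $u''=\lambda\rho u$ on sections, and $u'$ jumps by $\lambda\mu u$ at
an atom. We take $u'(0)$ before any atom at $0$, and $u'(S)$ after any
atom at $S$. Let $\psi$ and $\theta$ be the solutions with
\[
\psi(0)=\theta'(0)=1,\qquad\psi'(0)=\theta(0)=0 .
\]

For $\lambda=-jm$, let $T_m$ be the map that sends the value of $-u'/u$ at
$S$ to its value at $0$. It is a M\"obius transformation of the Riemann
sphere. The map of a cascade is the composition of the maps of its parts,
with the first part outermost. An atom gives $a\mapsto a+\lambda\mu$, and
a linear section of length $\ell$ gives $a\mapsto a/(1+\ell a)$.

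The next lemma is the form that the recursion of \cite{yk} takes for a
general profile. Formulas of this type for Bessel processes are due to
Pitman and Yor \cite{py}.

\begin{lemma}\label{lem:pdf}
Let $m\ge0$ and $\lambda=-jm$. Then $\theta(S)\ne0$. Put
\[
\alpha=\frac{\psi(S)}{\theta(S)},\qquad b=\frac1{\theta(S)},\qquad
d=\frac{\theta'(S)}{\theta(S)} .
\]
Then $\Re d\ge1/S$ and
\begin{equation}\label{eq:mobius}
T_m(a)=\alpha-\frac{b^2}{a+d}.
\end{equation}
If $\Re a>0$, then $\Re T_m(a)>0$ and
\begin{equation}\label{eq:test}
\E_xf_{m,a}(Y)=\Big(\frac b{a+d}\Big)^{m+1}f_{m,T_m(a)}(x).
\end{equation}
For every bounded measurable $g$,
\begin{equation}\label{eq:harm}
\E_x\big[g(R)e^{jm\Phi}\big]=e^{jm\phi_0}\int_0^\infty g(r)K_m(r,r_0)\,dr,
\end{equation}
where
\[
K_m(r,r_0)=2rb\,e^{-\alpha r_0^2-dr^2}I_m(2brr_0).
\]
\end{lemma}

\begin{IEEEproof}
Because $\lambda$ is imaginary, every solution of \eqref{eq:string}
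satisfies
\begin{equation}\label{eq:energy}
d\,\Re(u'\bar u)=|u'|^2dt .
\end{equation}
Hence $\Re(\theta'(S)\overline{\theta(S)})=\int_0^S|\theta'|^2dt$. This is
positive, and it is at least $|\theta(S)|^2/S$ by the Cauchy--Schwarz
inequality. So $\theta(S)\ne0$ and $\Re d\ge1/S$.

Let $u(S)=1$ and $u'(S)=-a$. Wronskians are constant, so
$u(0)=\theta'(S)+a\theta(S)$, $-u'(0)=\psi'(S)+a\psi(S)$, and
$\psi\theta'-\psi'\theta=1$. These give \eqref{eq:mobius}.

If $\Re a>0$, then \eqref{eq:energy} shows that
$\Re(u'\bar u)\le-\Re a$ everywhere. Thus $u$ has no zeros, and the real
part of $a(t)=-u'(t)/u(t)$ has a positive lower bound. The function
\[
F(t,x)=u(t)^{-m-1}f_{m,a(t)}(x)
\]
is therefore bounded. The generator of \eqref{eq:sde} is
$\frac14\nabla^2+\rho|x|^2\partial_{\arg x}$, and it multiplies $f_{m,a}$
by $(a^2+jm\rho)|x|^2-(m+1)a$. Since $a'=a^2+jm\rho$, the function $F$
solves the backward Kolmogorov equation on each section. At an atom
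$a(t-)=a(t+)-jm\mu$, so $F(t,Q_t)$ does not jump. Hence $F(t,Q_t)$ is a
bounded martingale, which proves \eqref{eq:test}.

By \eqref{eq:test} and \eqref{eq:laplace} in the Appendix, \eqref{eq:harm}
holds for $g(r)=r^me^{-ar^2}$ and all $a>0$. Uniqueness of Laplace
transforms extends it to all bounded $g$.
\end{IEEEproof}

\begin{remark}
For a uniform fiber, \eqref{eq:harm} gives the series of
\cite[App.~A]{yk} without the factor $e^{-jm\gamma r_0^2\const{L}}$
printed there. The deterministic rotation is already contained in
$\alpha$, $b$ and $d$, and the extra factor would amount to an atom at
$t=0$. Such an atom does not affect capacity, but it does affect the
comparison of channels.
\end{remark}

\section{Comparison of Two Links}\label{sec:order}

\begin{theorem}\label{thm:order}
For links $A$ and $B$ as defined in Sec.~\ref{sec:model}, the following
are equivalent.
\begin{enumerate}
\item $A$ is a prefix of $B$.
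\item $B$ is a degraded version of $A$.
\item $A$ is less noisy than $B$.
\item There exist $\Lambda<\infty$ and $r_{\max}>0$ such that
$I(U;Y_B)\le\Lambda I(U;Y_A)$ whenever $U$ is a uniform bit and
$|X|\le r_{\max}$.
\end{enumerate}
\end{theorem}

If 1) holds, the receiver of $A$ can undo its final atom and simulate the
rest of $B$. This gives 2), and then 3) and 4) follow by data processing.
The content of the theorem is that 4) implies 1), for which we need two
lemmas.

\subsection{From Mutual Information to Weyl Disks}

For $\ell>0$ define
\[
\const{H}_\ell=\{a\in\Complex:\Re a\ge-1/(2\ell)\}\cup\{\infty\}.
\]
The set $T_m(\const{H}_S)$ is a slightly enlarged Weyl disk of the string.
The following proof uses the passage from the less noisy order to
$\chi^2$-divergence, as in \cite{mp}, and then the range inclusion
argument of \cite{douglas}.

\begin{lemma}\label{lem:disk}
Under condition 4), $T_m^B(1)\in T_m^A(\const{H}_{S_A})$ for every integer
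$m\ge1$.
\end{lemma}

\begin{IEEEproof}
Fix radii $r_1,\dots,r_n\in(0,r_{\max}]$ and complex numbers $\beta_i$
with $|\beta_i|\le1$. Given $U=\pm1$, let $X=0$ with probability
$1-\epsilon$. Otherwise choose $i$ uniformly, and let $X$ have amplitude
$r_i$ and phase density $[1+U\Re(\beta_ie^{-jm\phi_0})]/2\pi$. By
\eqref{eq:harm}, the density of $(R,\Phi)$ given $U$ is, for either link,
\[
\frac1{2\pi}\Big[\nu(r)+U\frac\epsilon n\Re\big(h(r)e^{-jm\phi}\big)\Big],
\]
where $h(r)=\sum_i\beta_iK_m(r,r_i)$ and
\[
\nu(r)=(1-\epsilon)K_0(r,0)+\frac\epsilon n\sum_iK_0(r,r_i).
\]
Condition 4) and \eqref{eq:bit} give
$\int|h_B|^2/\nu_B\le2\Lambda\int|h_A|^2/\nu_A$. Let $\epsilon\to0$, using
Fatou's lemma on the left and $\nu\ge(1-\epsilon)K_0(\cdot,0)$ on the
right. We obtain
\begin{equation}\label{eq:norms}
\|h_B\|_B^2\le2\Lambda\|h_A\|_A^2,\qquad
\|h\|^2=\int_0^\infty\frac{|h(r)|^2}{K_0(r,0)}dr .
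\end{equation}
Here $K_0(r,0)=(2r/S)e^{-r^2/S}$, and the norms are finite because
$\Re d\ge1/S$. By homogeneity, \eqref{eq:norms} holds for all complex
$\beta_i$.

Put $q=T_m^B(1)$. Integrate $h_B$ against the bounded function
$r^me^{-r^2}$, and apply \eqref{eq:test}, the Cauchy--Schwarz inequality
and \eqref{eq:norms}. This gives
\[
\Big|\sum_i\beta_ir_i^me^{-qr_i^2}\Big|\le C\|h_A\|_A ,
\]
with $C$ independent of $n$, $r_i$ and $\beta_i$. The sum is therefore a
well-defined bounded linear functional of $h_A$. By the Riesz
representation theorem, there is a function $g$ with
$\int|g(r)|^2K_0^A(r,0)dr<\infty$ such that
\begin{equation}\label{eq:range}
r_0^me^{-qr_0^2}=\int_0^\infty g(r)K_m^A(r,r_0)\,dr
\end{equation}
for $0<r_0\le r_{\max}$. Both sides are entire in $r_0$, so
\eqref{eq:range} holds on $\Complex$.

Let $\alpha,b,d$ now refer to $A$, and put
\[
\zeta=br_0,\qquad\omega=\frac{\alpha-q}{b^2},\qquad
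D=\Re d-\frac1{2S_A}>0 .
\]
Since $|I_m(2r\zeta)|\le e^{2r|\Re\zeta|}$, the Cauchy--Schwarz inequality
in \eqref{eq:range} yields
\begin{align*}
\big|\zeta^me^{\omega\zeta^2}\big|^2
&\le C\int_0^\infty re^{-2Dr^2+4r|\Re\zeta|}dr\\
&\le C(1+|\zeta|)e^{2(\Re\zeta)^2/D}.
\end{align*}
Letting $\zeta$ tend to infinity along rays, we find
\begin{equation}\label{eq:indicator}
\Re(\omega\zeta^2)\le(\Re\zeta)^2/D,\qquad\zeta\in\Complex .
\end{equation}

If $\omega=0$, then $q=T_m^A(\infty)$. Otherwise, by \eqref{eq:mobius},
$q=T_m^A(a)$ with $a+d=1/\omega$. Taking $\zeta=j$ in \eqref{eq:indicator}
shows that $\Re\omega\ge0$. Next take $\zeta=1/\omega+e$, where
$e=D-\Re(1/\omega)$, so that $\Re\zeta=D$. Then \eqref{eq:indicator} reads
$e+e^2\Re\omega\le0$. Hence $e\le0$, that is, $\Re a\ge-1/(2S_A)$.
\end{IEEEproof}

\subsection{A Single Section at High Angular Frequency}

A linear section of length $\ell$ satisfies
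\begin{equation}\label{eq:linear}
|T_m(a)|\le1/\ell,\qquad a\in\const{H}_\ell,
\end{equation}
because $|a|\le|a+1/\ell|$ on that half-plane. A distributed section is
described by the following Liouville--Green estimate.

\begin{lemma}\label{lem:wkb}
Consider a distributed section $[0,\ell]$ without atoms. Put
$k=\sqrt{-jm\operatorname{sgn}\rho}$ and $\tau(t)=\int_0^t|\rho|^{1/2}$.
Let $a_m\in\const{H}_\ell$ be any sequence, and $q_m=T_m(a_m)$. Then, as
$m\to\infty$,
\begin{equation}\label{eq:weyl}
q_m=k|\rho(0)|^{1/2}(1+o(1)).
\end{equation}
Moreover, for $\lambda=-jm$, all large $m$ and all $t\in[0,\ell]$,
\begin{equation}\label{eq:wkb}
|\psi-q_m\theta|\le Ce^{-\tau\Re k},\qquad
|\theta|\le\frac C{|k|}e^{\tau\Re k},
\end{equation}
with $C$ independent of $m$ and $t$.
\end{lemma}

\begin{IEEEproof}
For a solution $u$, put $v_\pm=|\rho|^{1/4}u\pm k^{-1}|\rho|^{-1/4}u'$.
With a dot denoting $d/d\tau$,
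\[
\dot v_\pm=\pm kv_\pm+hv_\mp,\qquad h=\dot\rho/(4\rho),
\]
and $h$ is bounded. For $u=\theta$ we have $v_\pm(0)=O(1/|k|)$, and
Gronwall's inequality gives the bound on $\theta$.

Now let $u$ be a nonzero solution with $-u'/u=a_m$ at $\ell$, and put
$\chi=v_+/v_-$. At $\ell$,
\[
\chi=\frac{2k|\rho|^{1/2}}{k|\rho|^{1/2}+a_m}-1 .
\]
Since $\Re k=|k|/\sqrt2$, this has modulus at most $1+2\sqrt2+o(1)<3.9$.
Also $\dot\chi=2k\chi+h(1-\chi^2)$. Integrating backward from $\ell$, as
long as $|\chi|\le4$ we have
\[
|\chi|\le3.9\,e^{-2(\tau(\ell)-\tau)\Re k}+\frac{17\|h\|_\infty}{2\Re k}.
\]
For large $m$ the right side is less than $4$. The estimate therefore
holds on the whole section, and $\chi(0)\to0$. As
$-u'/u=k|\rho|^{1/2}(1-\chi)/(1+\chi)$, this proves \eqref{eq:weyl}.

Finally, $\dot v_-=(-k+h\chi)v_-$ and
$u=\frac12|\rho|^{-1/4}(1+\chi)v_-$. Hence
$|u/u(0)|\le Ce^{-\tau\Re k}$, and $u/u(0)=\psi-q_m\theta$.
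\end{IEEEproof}

\subsection{Necessity of the Prefix Condition}

We use a theorem of P\'olya \cite[Sec.~10.2]{boas}: \emph{an entire
function of exponential type zero that is bounded on $\mathbb{Z}$ is
constant.} It takes the place of the Phragm\'en--Lindel\"of step in
\cite{bennewitz}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:order}]
Suppose that 4) holds and that $A$ is not a prefix of $B$. By data
processing, 4) remains true if $B$ is extended or $A$ is shortened.

If $S_B<S_A$ and the profiles agree on $[0,S_B)$, extend $B$ by an atom
and a linear section, so that the two profiles have different masses at
the old endpoint of $B$. In all cases there is now a largest $t_*\ge0$
with $M_A=M_B$ on $[0,t_*)$, and $t_*<\min(S_A,S_B)$. Let $\mu_A,\mu_B$ be
the masses at $t_*$, possibly zero. Choose $\ell>0$ so small that
$t_*+\ell<\min(S_A,S_B)$, and that $(t_*,t_*+\ell]$ contains no atom and
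lies in a single section of each link. Call these two pieces $A'$ and
$B'$, and shorten $A$ to $[0,t_*+\ell]$.

Apply Lemma~\ref{lem:disk}, and cancel the M\"obius map of the common part
$[0,t_*)$. For every $m\ge1$ we obtain
\begin{equation}\label{eq:match}
-jm\mu_A+T_m^{A'}(a_m)=-jm\mu_B+T_m^{B'}(a_m').
\end{equation}
Here $a_m\in\const{H}_{t_*+\ell}\subseteq\const{H}_\ell$. The number
$a_m'$ is the image of $1$ under the map of the rest of $B$, so
$\Re a_m'>0$ by Lemma~\ref{lem:pdf}.

Move the origin to $t_*$. By \eqref{eq:linear} and \eqref{eq:weyl}, both
kinds of section satisfy $T_m(a_m)^2/(-jm)\to\rho(0+)$. The terms of order
$m$ in \eqref{eq:match} therefore give $\mu_A=\mu_B$. It follows that
\[
T_m^{A'}(a_m)=T_m^{B'}(a_m')=:q_m,
\]
and hence $\rho_A(0+)=\rho_B(0+)$. If this value is zero, both pieces are
linear, which contradicts the maximality of $t_*$. So both are
distributed, with the same sign and the same $k$.

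Take small $t_A,t_B>0$ with $\tau_A(t_A)=\tau_B(t_B)$. Using the solutions
of the pieces $A'$ and $B'$, define
\[
F(\lambda)=\theta_A(t_A)\psi_B(t_B)-\psi_A(t_A)\theta_B(t_B).
\]
By the Picard series for \eqref{eq:string}, $F$ is entire, real for real
$\lambda$, and $O(e^{C|\lambda|^{1/2}})$. Its value at $\lambda=-jm$ does
not change if each $\psi$ is replaced by $\psi-q_m\theta$. Thus
\eqref{eq:wkb} gives $F(-jm)=O(m^{-1/2})$, and the same holds for $F(jm)$
by conjugation. P\'olya's theorem shows that $F$ is constant, and the
constant must be zero.

At $\lambda=0$ we have $\psi=1$ and $\theta=t$, so $0=F(0)=t_A-t_B$. Hence
$\tau_A=\tau_B$ near the origin, and differentiation gives $\rho_A=\rho_B$
there. This again contradicts the maximality of $t_*$.
\end{IEEEproof}

Combining the theorem with \eqref{eq:ck} gives the following.

\begin{corollary}\label{cor:uniform}
If the eavesdropper's link $A$ is a prefix of the receiver's link $B$, the
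secrecy capacity is zero. Otherwise it is positive for every
$\const{P}>0$. For uniform fibers, $A$ is less noisy than $B$ if and only
if
\[
\frac{\gamma_A}{\sigma_A^2}=\frac{\gamma_B}{\sigma_B^2}
\quad\text{and}\quad
\sigma_A^2\const{L}_A\le\sigma_B^2\const{L}_B .
\]
\end{corollary}

\begin{remark}
For $\gamma_A=\gamma_B=0$ this is the usual order of AWGN channels. For a
nonlinear uniform fiber, a change in $\sigma^2$ alone, or in $\gamma$
alone, produces an incomparable channel. A Kerr-type pre-rotation at the
input of either fiber does not restore the order, because it only adds an
atom at $0$.
\end{remark}

\begin{remark}
Two links with the same conditional law are prefixes of each other. The
per-sample law therefore determines $S$ and the profile on $[0,S)$.
Receiver-based monitors of the power profile obtain their spatial
resolution from dispersion \cite{sasai}. In principle the interaction of
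signal and noise suffices, although we make no claim about stability.
\end{remark}

\section{Secrecy Capacity Against a Gaussian Tap}\label{sec:tap}

Let $Y$ be the output of the uniform fiber \eqref{eq:fiber} with
$\gamma>0$, and let the eavesdropper observe
\[
Z=X+N,\qquad N\sim\CN(0,\sigma_E^2).
\]
From now on $z$ denotes a value of $Z$. Besides the secrecy capacity, we
consider the deficiency \cite{lecam}
\[
\delta=\inf\,\sup_{x\in\Complex}\big\|P_{Y|X=x}-P_{Y'|X=x}\big\|_1 ,
\]
where the infimum is over all channels from $Z$ to $Y'$. It is the
smallest error with which the tap can imitate the fiber.

\begin{theorem}\label{thm:exponent}
Fix $\gamma,\sigma^2,\const{L},\const{P}>0$. Then
\begin{align*}
\lim_{\sigma_E\to0}\sigma_E^6\log\const{C}_s(\const{P})
&=-\frac{128}{27}\,\frac{\sigma^4\const{L}}\gamma,\\
\lim_{\sigma_E\to0}\sigma_E^6\log\delta
&=-\frac{64}{27}\,\frac{\sigma^4\const{L}}\gamma .
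\end{align*}
\end{theorem}

We measure all powers in units of $\sigma^2\const{L}$. The fiber then has
$S=1$ and constant density $\kappa$, and the tap has noise power $s$,
where
\[
\kappa=\gamma\sigma^2\const{L}^2,\qquad
s=\sigma_E^2/(\sigma^2\const{L}).
\]
In this section $k=\sqrt{-jm\kappa}=(1-j)w$, with $w=\sqrt{m\kappa/2}$.
The parameters of Lemma~\ref{lem:pdf} are
\[
\alpha_m=d_m=k\coth k,\qquad b_m=k/\sinh k ,
\]
all equal to $1$ for $m=0$. For $m\ge1$, \eqref{eq:test} gives the
eigenfunction relation
\begin{equation}\label{eq:eigen}
\E_xf_{m,k}(Y)=e^{-(m+1)k}f_{m,k}(x).
\end{equation}
Since $mw=2w^3/\kappa$, minimization over $w>0$ shows that, for $\xi\ge0$,
\begin{equation}\label{eq:min}
mw+\frac{\xi^2}{2w}\ge c\,\xi^{3/2},\qquad
c=\Big(\frac{64}{27\kappa}\Big)^{1/4},
\end{equation}
with equality at $m=\xi/\sqrt{3\kappa}$. We must show that
$s^3\log\const{C}_s\to-2c^4$ and $s^3\log\delta\to-c^4$.

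The idea is that a ripple of frequency $\xi$ in the input density is
attenuated by $e^{-s\xi^2}$ at the tap, but only by about
$e^{-c\xi^{3/2}}$ in the fiber. The fiber has the advantage once
$\xi>(c/s)^2$.

\subsection{Lower Bound}

Fix $P_0>0$ below the power constraint. Given $U=\pm1$, let $X$ have the
density
\[
\frac1{\pi P_0}e^{-|x|^2/P_0}\big[1+U\sin(2\xi\Re x)\big].
\]
Then $X\sim\CN(0,P_0)$ and $\E[U|X]=\sin(2\xi\Re X)$. Given $Z$, the input
is Gaussian with variance $s/(1+s/P_0)$, so
\begin{equation}\label{eq:eve}
|\E[U|Z]|\le\exp\Big(-\frac{s\xi^2}{1+s/P_0}\Big).
\end{equation}

Let $m$ be an odd integer nearest to $\xi/\sqrt{3\kappa}$, and put
$k'=k+1/P_0$. The function $f_{m,k}$ is odd. Hence \eqref{eq:eigen} and
\eqref{eq:ft1} in the Appendix give
\[
\big|\E[Uf_{m,k}(Y)]\big|
=\frac{\xi^m}{P_0|k'|^{m+1}}\,e^{-(m+1)w-\xi^2\Re(1/k')} .
\]
We have $\|f_{m,k}\|_\infty=(m/2ew)^{m/2}$ and
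$\Re(1/k')=1/(2w)+O(1/\xi)$. Since $m=O(\xi)$, it follows that
\begin{equation}\label{eq:bob}
\E\big|\E[U|Y]\big|\ge\exp\big(-c\,\xi^{3/2}-O(\xi\log\xi)\big)
\end{equation}
as $\xi\to\infty$.

Take $\xi^{1/2}=(c+\epsilon)/s$ with $\epsilon>0$. As $s\to0$, the bound
\eqref{eq:eve} becomes negligible compared with \eqref{eq:bob}. By
\eqref{eq:bit} and \eqref{eq:ck},
\[
\liminf_{s\to0}s^3\log\const{C}_s\ge-2c(c+\epsilon)^3 .
\]
The quantity $\E|\E[U|Y]|$ is half the $L^1$ distance between the laws of
$Y$ given $U=1$ and $U=-1$. Data processing and the triangle inequality
therefore give $\E|\E[U|Y]|\le\E|\E[U|Z]|+\delta$. Thus
$\liminf s^3\log\delta\ge-c(c+\epsilon)^3$. Letting $\epsilon\to0$ proves
both lower bounds.

\subsection{Upper Bound}

We construct a channel $V(y|z)$ with which the tap nearly imitates the
fiber. Low angular harmonics are deconvolved exactly, and high ones are
deconvolved up to a cutoff frequency. The main point is to keep $V$
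positive.

\emph{Step 1: a positivity margin.}
For $m\ge0$ put
\[
p_m(y|x)=\frac{b_m}\pi e^{-\alpha_m(r^2+r_0^2)}I_m(2b_mrr_0)
e^{jm(\phi_0-\phi)},
\]
and $p_{-m}=\bar p_m$. For $m\ge1$, $k^2$ is nonzero and imaginary, so the
expansions
\[
\alpha_m=1+\sum_{n\ge1}\frac{2k^2}{k^2+\pi^2n^2},\qquad
\frac1{b_m}=\prod_{n\ge1}\Big(1+\frac{k^2}{\pi^2n^2}\Big)
\]
show that $\Re\alpha_m>1$ and $|b_m|<1$. As in \cite[Lemma~4]{fahs}, it
follows that
\begin{equation}\label{eq:ratio}
|p_m|\le|b_m|e^{-(\Re\alpha_m-1)(r^2+r_0^2)}p_0,
\end{equation}
and $\sum_m|b_m|<\infty$. By \eqref{eq:harm}, the conditional PDF of $Y$
in the plane is $p=\sum_{m\in\mathbb{Z}}p_m$. The ratio $p/p_0$ is
continuous on $\Complex^2$ and tends to $1$ at infinity.

This ratio is also positive. Indeed, $p$ dominates the transition density
of the diffusion \eqref{eq:sde} killed on leaving a large disk, which is
positive inside the disk by the strong maximum principle. Hence there is
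$\eta\in(0,\frac14]$, depending only on $\kappa$, with
\begin{equation}\label{eq:margin}
p\ge4\eta\,p_0 .
\end{equation}

\emph{Step 2: the spectrum of the high harmonics.}
Fix $\epsilon\in(0,\frac13)$, and put $c_1=(1-2\epsilon)c$ and
$c_2=(1-3\epsilon)c$. For large $|m|$, let $H_m(y,\xi)$,
$\xi\in\Complex$, be the Fourier transform in $x$ of
$e^{2|x|^2}p_m(y|x)$. For $m>0$ write $a=\alpha_m-2$ and $b=b_m$. By
\eqref{eq:ft2},
\[
|H_m|=\Big|\frac b{\pi a}\,e^{-\alpha_mr^2+(b^2r^2-|\xi|^2)/a}
I_m\Big(\frac{2jbr|\xi|}a\Big)\Big| .
\]
By \eqref{eq:bessel}, the Bessel factor is at most
$|b|^me^{3r|\xi|/|a|}$ in modulus. Also
$3r|\xi|\le\epsilon|\xi|^2+3r^2/\epsilon$. For large $m$ we thus have
\begin{multline*}
|H_m|\le|b|^{m+1}\exp\Big\{-r^2\Big(\Re\alpha_m-\frac{1+3/\epsilon}{|a|}\Big)\\
-|\xi|^2\Big(\Re\frac1a-\frac\epsilon{|a|}\Big)\Big\}.
\end{multline*}
As $m\to\infty$, we have $\log|b|\sim-w$ and $a\sim(1-j)w$, so the
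coefficient of $-|\xi|^2$ is asymptotic to $(1-\sqrt2\epsilon)/(2w)$.
Therefore, for all large $m$, uniformly in $y$ and $\xi$,
\[
|H_m|\le e^{-m-2r^2}\exp\Big\{-(1-2\epsilon)\Big(mw+\frac{|\xi|^2}{2w}\Big)\Big\}.
\]
Note that $H_{-m}(y,\xi)=\overline{H_m(y,-\xi)}$. By \eqref{eq:min}, for
every sufficiently large $m_0\ge1$ the sum $H=\sum_{|m|>m_0}H_m$ satisfies
\begin{equation}\label{eq:H}
|H(y,\xi)|\le2e^{-m_0}e^{-2|y|^2}e^{-c_1|\xi|^{3/2}} .
\end{equation}
Fourier inversion gives
\begin{equation}\label{eq:inv}
\sum_{|m|>m_0}p_m(y|x)=\frac1\pi\int_\Complex
H(y,\xi)e^{-2|x|^2+2j\xi\cdot x}d\xi .
\end{equation}
We fix $m_0$, independently of $s$, so large that in addition
\begin{equation}\label{eq:m0}
2\sum_{m>m_0}|b_m|\le\eta,\qquad
4e^{-m_0}\!\int_\Complex e^{-\epsilon c|\xi|^{3/2}}d\xi\le\eta .
\end{equation}

\emph{Step 3: the imitating channel.}
For $0\le m\le m_0$ and small $s$, put $\nu_m=1-s\alpha_m$ and
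\begin{multline*}
V_m(y|z)=\frac{b_m}{\pi\nu_m}
\exp\Big(-\alpha_mr^2-\frac{\alpha_m|z|^2+sb_m^2r^2}{\nu_m}\Big)\\
\times I_m\Big(\frac{2b_mr|z|}{\nu_m}\Big)e^{jm(\arg z-\phi)} ,
\end{multline*}
with $V_{-m}=\bar V_m$. Identities \eqref{eq:angular} and
\eqref{eq:deconv} give $\E V_m(y|x+N)=p_m(y|x)$. The kernel $V_0$ is the
channel that adds Gaussian noise of power $1-s$ and then randomizes the
phase. For $s\le\frac14$,
\begin{equation}\label{eq:floor}
\pi V_0\ge e^{-2|y|^2-2|z|^2},\qquad\pi p_0\ge e^{-2|y|^2-2|x|^2}.
\end{equation}

For $1\le m\le m_0$ and small $s$, the strict inequalities $\Re\alpha_m>1$
and $|b_m|<1$ give $|V_m|/V_0\le e^{-\epsilon_m(|y|^2+|z|^2)}$, with
$\epsilon_m>0$ independent of $s$. As $s\to0$, $V_m/V_0$ converges to
$p_m/p_0$ locally uniformly, and hence uniformly on $\Complex^2$. By
\eqref{eq:ratio}, \eqref{eq:margin} and \eqref{eq:m0}, for small $s$,
\begin{equation}\label{eq:low}
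\sum_{|m|\le m_0}V_m\ge2\eta V_0 .
\end{equation}

For the high harmonics, let $\Xi^{1/2}=c_2(1-2s)/s$, and define
\[
V_{\rm hi}(y|z)=\frac1\pi\int_{|\xi|\le\Xi}H(y,\xi)G_{2,j\xi}(z)\,d\xi ,
\]
with $G$ as in \eqref{eq:G}. For $|\xi|\le\Xi$ and $s\le\frac14$,
\[
|G_{2,j\xi}(z)|\le2e^{c_2|\xi|^{3/2}}e^{-2|z|^2}.
\]
So \eqref{eq:H}, \eqref{eq:m0} and \eqref{eq:floor} give
$|V_{\rm hi}|\le\eta V_0$. Put $V=\sum_{|m|\le m_0}V_m+V_{\rm hi}$. This
function is real, and $V-V_0$ has zero mean over $\phi$. By
\eqref{eq:low}, $V$ is a conditional PDF with $V\ge\eta V_0$.

By \eqref{eq:deconv}, the error $e(y|x)=p(y|x)-\E V(y|x+N)$ is the part of
the integral \eqref{eq:inv} over $|\xi|>\Xi$. It has zero mean over
$\phi$. From \eqref{eq:H} and \eqref{eq:floor},
\[
|e|\le\delta_1p_0,\qquad
\delta_1=\int_{|\xi|>\Xi}e^{-c_1|\xi|^{3/2}}d\xi .
\]
Thus $\delta\le\delta_1$, and $s^3\log\delta_1\to-c_1c_2^3$.

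\emph{Step 4: the error enters quadratically.}
Let $p'$ be the tap followed by the channel $(V-\eta V_0)/(1-\eta)$. For
small $s$ we have $\delta_1\le\eta$, so $p''=p_0+e/\eta$ is also a
conditional PDF, and
\[
p=(1-\eta)p'+\eta p'' .
\]
Let $Y'$ and $Y''=R''e^{j\Phi''}$ be the outputs of $p'$ and $p''$, for an
arbitrary pair $(U,X)$. By data processing, $I(U;Y')\le I(U;Z)$. The
amplitude $R''$ has the same conditional law as under $p_0$, which is the
tap followed by $V_0$. Hence $I(U;R'')\le I(U;Z)$.

Given $X$ and $R''$, the density of $\Phi''$ differs from the uniform one
by a relative error of at most $\delta_1/\eta$. Its relative entropy from
the uniform law is then at most $(\delta_1/\eta)^2$, and so is
$I(U;\Phi''|R'')$. By convexity of mutual information in the channel,
\begin{align*}
I(U;Y)&\le(1-\eta)I(U;Y')+\eta I(U;Y'')\\
&\le I(U;Z)+\delta_1^2/\eta .
\end{align*}
Now \eqref{eq:ck} gives $\const{C}_s\le\delta_1^2/\eta$. Since
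$c_1c_2^3\to c^4$ as $\epsilon\to0$, the proof of
Theorem~\ref{thm:exponent} is complete.\hfill$\blacksquare$

\begin{remark}
The upper bound does not use the power constraint, so even unlimited power
does not improve the exponent. The lower bound uses inputs of unbounded
amplitude. Under a peak constraint, Theorem~\ref{thm:order} still gives a
positive rate, but we have not determined its exponent.
\end{remark}

\subsection{A Lower Bound for Taps of Moderate Quality}

When the tap is only moderately quieter than the fiber, the secret rate
need not be small. This follows from the Gaussian limit that underlies the
algebraic model of \cite[Sec.~V]{yk} and the leading-order PDF of
\cite{terekhov}.

\begin{theorem}\label{thm:6db}
Fix $s=\sigma_E^2/(\sigma^2\const{L})>0$ and the nonlinear phase
$\mu=\gamma\const{L}\const{P}>0$. As
$\const{P}/(\sigma^2\const{L})\to\infty$,
\[
\liminf\const{C}_s(\const{P})\ge
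\frac12\log\Big(s\,\frac{3+4\mu^2}{3+\mu^2}\Big).
\]
\end{theorem}

\begin{IEEEproof}
In normalized units the power constraint is $\mu/\kappa$, and
$\kappa\to0$. Fix $v>0$. Let $X=x_0+U$, where $U$ is a real centered
Gaussian of variance $v$ and $x_0=(\mu/\kappa-2v)^{1/2}$. The output can
be represented as
$Y=(X+W_1)\exp(j\kappa\int_0^1|X+W_t|^2dt)$ \cite{mecozzi,yk}. Since
$\kappa x_0^2\to\mu$ and $\kappa x_0\to0$, almost surely
\[
Ye^{-j\kappa x_0^2}-x_0\to U+W_1+2j\mu\Big(U+\int_0^1\Re W_t\,dt\Big).
\]
In real coordinates the limit is $(1,2\mu)U$ plus independent Gaussian
noise with covariance
\[
\frac12\begin{pmatrix}1&\mu\\ \mu&1+4\mu^2/3\end{pmatrix}.
\]
Mutual information is lower semicontinuous under weak convergence, so
\[
\liminf I(U;Y)\ge\frac12\log\Big(1+2v\,\frac{3+4\mu^2}{3+\mu^2}\Big).
\]
Subtract $I(U;Z)=\frac12\log(1+2v/s)$, use \eqref{eq:ck}, and let
$v\to\infty$.
\end{IEEEproof}

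For every $s>\frac14$ the bound is positive once $\mu$ is large. At $s=1$
it approaches one bit per sample, whereas a linear fiber has zero secrecy
capacity for all $s\le1$.

\section{Conclusion}

We have determined the degradation and less noisy orders among per-sample
nondispersive links with piecewise smooth profiles. The two orders
coincide, and links are comparable only when one continues the other. A
uniform nonlinear fiber preserves fine features of the input distribution
better than any AWGN channel, and we have found the exact exponent of the
resulting secrecy capacity as the tap noise vanishes. Weaker comparisons
are not settled by these results. In particular, we do not know whether
the capacity is monotone in $\gamma$, or when one fiber is more capable
than another in the sense of \cite{km}.

\appendices
\section{Gaussian and Bessel Identities}

We identify $\Complex$ with $\mathbb{R}^2$, write
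$\xi\cdot x=\Re(\bar\xi x)$, and extend this product bilinearly to vectors
with complex components. Let $e_\vartheta=(\cos\vartheta,\sin\vartheta)$.
For $\beta\in\Complex$ and integers $m\ge0$,
\begin{equation}\label{eq:angular}
I_m(2\beta r_0)e^{jm\phi_0}=\frac1{2\pi}\int_0^{2\pi}
e^{jm\vartheta}e^{2\beta e_\vartheta\cdot x}d\vartheta .
\end{equation}
In particular $|I_m(\zeta)|\le I_0(\Re\zeta)\le e^{|\Re\zeta|}$. The
series $I_m(2\zeta)=\sum_n\zeta^{m+2n}/(n!(m+n)!)$ gives, for $|b|\le1$,
\begin{equation}\label{eq:bessel}
|I_m(2b\zeta)|\le\frac{|b\zeta|^m}{m!}e^{2|\zeta|}\le|b|^me^{3|\zeta|}.
\end{equation}
Integrating the series term by term gives, for $\Re a>0$,
\begin{equation}\label{eq:laplace}
\int_0^\infty2r^{m+1}e^{-ar^2}I_m(2\beta r)\,dr
=\frac{\beta^m}{a^{m+1}}e^{\beta^2/a}.
\end{equation}

Our Fourier transform is
$\hat f(\xi)=\frac1\pi\int f(x)e^{-2j\xi\cdot x}dx$. The remaining
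identities follow from
\[
\frac1\pi\int_{\mathbb{R}^2}e^{-a|x|^2+2v\cdot x}dx
=\frac1a\,e^{v\cdot v/a},\qquad\Re a>0,\ v\in\Complex^2 .
\]
Differentiation in $v$ gives
\begin{equation}\label{eq:ft1}
\hat f_{m,a}(\xi)=(-j\xi)^ma^{-m-1}e^{-|\xi|^2/a}.
\end{equation}
By \eqref{eq:angular}, the transform of
$e^{-ar_0^2}I_m(2\beta r_0)e^{jm\phi_0}$ is
\begin{equation}\label{eq:ft2}
\frac1a\,e^{(\beta^2-|\xi|^2)/a}
I_m\Big(\frac{-2j\beta|\xi|}a\Big)e^{jm\arg\xi}.
\end{equation}
Finally, for $s\Re\alpha<1$ and $v\in\Complex^2$, define
\begin{equation}\label{eq:G}
G_{\alpha,v}(z)=\frac1{1-s\alpha}
\exp\frac{-\alpha|z|^2+2v\cdot z-s\,v\cdot v}{1-s\alpha}.
\end{equation}
For $N\sim\CN(0,s)$, completing the square gives
\begin{equation}\label{eq:deconv}
\E\,G_{\alpha,v}(x+N)=e^{-\alpha|x|^2+2v\cdot x}.
\end{equation}

\end{document}
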